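\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\allowdisplaybreaks

\begin{document}

\title[Nonlinear filterings in a fast stationary environment]{Nonlinear Filterings with L\'evy Noises in a Fast Stationary Environment: Weak Mixing and Sharp Rates}
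\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the filtering problem for a slow-fast jump diffusion whose coefficients may also depend on an autonomous fast stationary environment. The slow equation is bounded, Lipschitz and uniformly elliptic, the fast equation is dissipative and elliptic, and the noises are independent. The observation has jumps, and its coefficients are only bounded and Borel. Firstly, the filter converges in total variation to the homogenized filter if the environment is weakly mixing, whereas every flow that is not weakly mixing carries a model for which convergence fails. Secondly, for uniformly elliptic fast noise and H\"older observation coefficients and test functions, the error at a fixed time is $O\big((\e+\int_0^1\beta(s/\e)^2\dif s)^{1/2}\big)$, where $\beta$ is the absolute regularity coefficient of the environment. Borel data cost only logarithmic factors. Finally, an example attains this rate for every convex Lipschitz mixing profile.
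\end{abstract}

\maketitle

\section{Introduction}

Fix $T\geq1$ and let $\e\in(0,1]$. Let $(\vartheta_t)_{t\in\mR}$ be a measurable measure-preserving flow on a standard Borel probability space $(\mathbb S,\mM)$. Let $\Xi_t=\Xi_0\circ\vartheta_t$ be a stationary process with values in a standard Borel space. We call $\Xi$ the \emph{environment}. Let $V,W$ be Brownian motions in $\mR^n,\mR^m$. Let $\tilde N_1,\tilde N_2^\e$ be compensated Poisson random measures on a standard Borel space $\mU$, with $\sigma$-finite characteristic measures $\nu_1,\nu_2/\e$. These objects are mutually independent. The signal $\xi^\e=(X^\e,Z^\e)$ starts from a point $(x_0,z_0)$ and solves, for $0\leq t\leq T$,
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(\xi^\e_t,\Xi_{t/\e})\dif t+\sigma_1(\xi^\e_t,\Xi_{t/\e})\dif V_t+\int_\mU f_1(\xi^\e_{t-},\Xi_{t/\e},u)\tilde N_1(\dif t,\dif u),\\
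\dif Z^\e_t&=\tfrac1\e b_2(\xi^\e_t,\Xi_{t/\e})\dif t+\tfrac1{\sqrt\e}\sigma_2(\xi^\e_t,\Xi_{t/\e})\dif W_t+\int_\mU f_2(\xi^\e_{t-},\Xi_{t/\e},u)\tilde N^\e_2(\dif t,\dif u).
\end{aligned}\right.
\end{equation}
A constant environment gives the usual slow-fast system. In general $\Xi$ describes fast variables that need not be dissipative or Markovian and may have long memory.

The observation is the $\mR^d$-valued process
\begin{equation}\label{obs}
\begin{aligned}
Y^\e_t={}&B_t+\int_0^th(s,\xi^\e_s,\Xi_{s/\e})\dif s+\int_0^t\!\!\int_{\mU_3}f_3(s,u)\big(N_\lambda(\dif s,\dif u)-\nu_3(\dif u)\dif s\big)\\
&+\int_0^t\!\!\int_{\mU\setminus\mU_3}g_3(s,u)N_\lambda(\dif s,\dif u).
\end{aligned}
\end{equation}
Given the signal and the environment, $B$ is a Brownian motion and $N_\lambda$ is an independent Poisson measure with intensity $\lambda(s,\xi^\e_s,\Xi_{s/\e},u)\nu_3(\dif u)\dif s$. Here $\nu_3$ is $\sigma$-finite, $\nu_3(\mU\setminus\mU_3)<\infty$, and $f_3$ is square integrable. The filter $\pi^\e_t$ is the conditional law of $X^\e_t$ given $\{Y^\e_s,s\leq t\}$. We compare it with the homogenized filter $\pi^0_t$, which is the filter of the averaged model evaluated on the actual observation.

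Let us recall what is known. Kushner \cite{kus} proved convergence for jump-diffusion signals with continuous observations; see also Park-Sowers-Namachchivaya \cite{psn}. Kleptsina-Liptser-Serebrovski \cite{kls} used convergence of laws in total variation when a fast contamination enters the drifts of a diffusion model. Our starting point is Qiao \cite[Theorem 5.3]{qiao}, which gives weak convergence, without a rate, for observations with jumps. There the environment is absent, $f_1$ and $\lambda$ do not depend on the fast variable, and a tightness hypothesis is imposed. Fast dependence of $f_1$ is proposed there as a further problem. Correlated noises are treated in \cite{q2,bnp1}, and block observations of a volatility model in \cite{zz}.

For diffusions, Imkeller-Namachchivaya-Perkowski-Yeong \cite{inpy} and Beeson-Namachchivaya-Perkowski \cite{bnp2} obtained the rate $\sqrt\e$. They need a rapidly mixing fast diffusion, seven or eight derivatives of the coefficients in the slow variable, and $C^4_b$ test functions. The scale $\sqrt\e$ also appears in the likelihood asymptotics of \cite{ps}.

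We determine how much mixing of the environment is needed, and we use no differentiability of the coefficients. Suppose that the slow equation is bounded, Lipschitz and uniformly elliptic, that the fast equation is dissipative and elliptic, and that $(h,\lambda-1)$ is bounded and Borel with $\lambda>0$ (Assumptions \ref{a1}, \ref{a2} and \ref{a4}). Theorems \ref{main} and \ref{lower} show the following.
\begin{itemize}
\item If the flow is weakly mixing, then $\mE\|\pi^\e_t-\pi^0_t\|_\var\to0$. Every flow that is not weakly mixing, even an ergodic one, carries a model for which convergence fails for a smooth test function.
\item Let the fast noise be uniformly elliptic, and let $(h,\lambda-1)$ and $\psi$ be H\"older continuous in the state, with any positive exponent. Then, for fixed $t>0$,
\[
\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|\leq C\Delta_\e,\qquad \Delta_\e:=\Big(\e+\int_0^1\beta(s/\e)^2\dif s\Big)^{1/2},
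\]
where $\beta$ is the absolute regularity coefficient of $\Xi$. For Borel data the bound holds up to logarithmic factors.
\item The order $\Delta_\e$ is attained for every convex Lipschitz profile of $\beta$.
\end{itemize}
Thus, in the H\"older case, square integrability of $\beta$ is the sharp condition for the rate $\sqrt\e$. If $\beta(\tau)\asymp(1+\tau)^{-\gamma}$, the optimal rate is
\[
\e^{1/2}\quad(\gamma>\tfrac12),\qquad (\e\log(2/\e))^{1/2}\quad(\gamma=\tfrac12),\qquad \e^\gamma\quad(0<\gamma<\tfrac12).
\]
For a constant environment, the coefficient hypotheses of \cite{qiao} imply those of the first statement; see Remark \ref{compare}. We do not cover the correlated noises of \cite{bnp2}, or the coupled non-dissipative fast diffusions of \cite{inpy,bnp2}.

Our method does not use a Poisson equation. We first fix the environment and average $Z^\e$ at a single time. This combines Khasminskii's freezing \cite{kha} with a dyadic version of the Gaussian smoothing argument of Fournier-Printems \cite{fp} and Debussche-Romito \cite{dr}, so that regularity of the law of $X^\e$ replaces regularity of the coefficients. We then average the environment by conditioning at dyadic lags, in the spirit of \cite{mw}. The increments of the likelihood are orthogonal, which explains the square in $\Delta_\e$. Weak mixing enters because the squared norm of an unnormalized filter involves two independent copies of the environment.

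Section \ref{pre} collects notation and known facts. The system \eqref{sys} is averaged in Section \ref{ave}, and the filters are defined in Section \ref{fil}. Section \ref{con} proves convergence and the rates. Section \ref{exa} gives the example, and Section \ref{end} concludes.

Constants $C$ may change from line to line. They may depend on $T$, the starting point, the H\"older exponent and the constants in the assumptions. They do not depend on $\e$ or on the realization of the environment.

\section{Preliminary}\label{pre}

Functions may take values in any separable real Hilbert space $\mK$. We write $\xi=(x,z)$, and $a$ for a value of the environment. Let $\|F\|_0$ be the supremum norm. For $\theta\in(0,1)$, let $\|F\|_\theta$ be the sum of $\|F\|_0$ and the $\theta$-H\"older seminorm in $\xi$, taken uniformly in $a$. The norms $\|\cdot\|_{C^2}$ and $\|\cdot\|_{C^{2+\theta}}$ are the usual ones, and $\|\cdot\|_\var$ is the total variation norm.

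With $\kappa$ as in Assumption \ref{a1}, let $p_\eta$ be the density of $N(0,\kappa\eta I)$ on $\mR^n$. Let $H_\eta$ be convolution with $p_\eta$ in the first variable. For bounded continuous $v$ and $\eta\leq2T$ we have the standard estimates
\begin{equation}\label{heat}
\begin{aligned}
\|D^kH_\eta v\|_0&\leq C\eta^{(\theta-k)/2}\|v\|_\theta &&(k\geq1,\ 0\leq\theta<1),\\
\|v\|_\theta&\leq C\|v\|_0+C\sup_{\eta\leq1}\eta^{(1-\theta)/2}\|DH_\eta v\|_0&&(0<\theta<1).
\end{aligned}
\end{equation}

\begin{definition}
The flow is \emph{weakly mixing} if $(\vartheta_t\times\vartheta_t)$ is ergodic for $\mM\otimes\mM$. With $\mathscr G_t=\sigma(\Xi_r,r\leq t)$, the \emph{absolute regularity coefficient} of $\Xi$ is
\[
\beta(\tau)=\mE\mathbf b_\tau,\qquad \mathbf b_\tau=\operatorname*{ess\,sup}_{A\in\sigma(\Xi_r,\,r\geq\tau)}|\mM(A|\mathscr G_0)-\mM(A)|.
\]
\end{definition}

For a bounded centered real function $k$ on $\mathbb S$, put $\varrho_k(\tau)=\int k\,(k\circ\vartheta_\tau)\dif\mM$. The limit of $S^{-1}\int_0^S\varrho_k^2\dif\tau$ as $S\to\infty$ exists. It vanishes for all such $k$ if and only if the flow is weakly mixing \cite{cfs}.

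The function $\beta$ is nonincreasing. It equals half the total variation norm of the difference between the joint law of the past and the future and the product of their laws \cite{bra}. If $A$ is bounded, $\mK$-valued and $\sigma(\Xi_r,r\geq\tau)$-measurable, then
\begin{equation}\label{beta}
|\mE[A|\mathscr G_0]-\mE A|\leq2\mathbf b_\tau\sup|A|\qquad\text{a.s.}
\end{equation}

We also need Nelson's hypercontractivity theorem \cite{nel} in the following form.

\begin{theorem}\label{nelson}
If $U_j$ belongs to the $j$-th Wiener chaos for $j\geq0$, then $\|\sum_jU_j\|_{L^4}\leq\|\sum_j3^{j/2}U_j\|_{L^2}$.
\end{theorem}

\section{Averaging of the system \eqref{sys}}\label{ave}

\subsection{The slow-fast equation}

All coefficients are Borel, and $f_i$ is regarded as a function of $(\xi,a)$ with values in $L^2(\nu_i)$. The following conditions are uniform in $a$.

\begin{assumption}\label{a1}
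The functions $b_1,\sigma_1,f_1$ are bounded and Lipschitz in $\xi$, and $\sigma_1\sigma_1^T\geq2\kappa I$ for some $\kappa>0$.
\end{assumption}

\begin{assumption}\label{a2}
The functions $b_2,\sigma_2,f_2$ are continuous and of linear growth in $\xi$. For some $c>0$,
\begin{multline*}
2\langle z-z',b_2(\xi,a)-b_2(\xi',a)\rangle+\|\sigma_2(\xi,a)-\sigma_2(\xi',a)\|_{HS}^2\\
+\|f_2(\xi,a)-f_2(\xi',a)\|_{L^2(\nu_2)}^2\leq-2c|z-z'|^2+C|x-x'|^2 .
\end{multline*}
Moreover $\sigma_2\sigma_2^T(\xi,a)\geq\alpha(x)I$ for a continuous function $\alpha>0$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are in force from now on. For each realization $\omega\in\mathbb S$ of the environment, \eqref{sys} is a monotone equation and has a unique strong solution \cite{gk}. We write $\mE_\omega$ for expectation with $\omega$ fixed, and $\|\cdot\|_\omega$ for the corresponding $L^2$ norm. The superscript $\e$ is often omitted.

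We may replace $\sigma_1\dif V$ by
\begin{equation}\label{split}
\sqrt\kappa\,\dif V'+(\sigma_1\sigma_1^T-\kappa I)^{1/2}\dif V,
\end{equation}
where $V'$ is another independent Brownian motion. The new coefficient is bounded and Lipschitz. By L\'evy's characterization and uniqueness, the law of the signal given $\omega$ is unchanged.

Let $Z,Z'$ solve the fast equation on $[r,s]$ with the same noise and with adapted inputs $X,X'$. The It\^o formula and Assumption \ref{a2} give
\begin{align}
\|Z_s-Z'_s\|_\omega&\leq e^{-c(s-r)/\e}\|Z_r-Z'_r\|_\omega+C\chi(s-r)\sup_{r\leq\tau\leq s}\|X_\tau-X'_\tau\|_\omega,\label{stab}\\
\|Z_s\|_\omega&\leq C\Big(1+\|Z_r\|_\omega+\sup_{r\leq\tau\leq s}\|X_\tau\|_\omega\Big),\label{mom}
\end{align}
where
\[
\chi(\delta):=\min(1,\delta/\e)^{1/4}.
\]
In fact \eqref{stab} holds with $\chi^2$, but the weaker form is more convenient. We also have $\|X_s-X_r\|_\omega\leq C\sqrt{s-r}$, and hence $\|\xi_s\|_\omega\leq C$ on $[0,T]$.

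For fixed $(\xi,a)$, define the translation invariant operator
\begin{align*}
L_{\xi,a}v(y)={}&Dv(y)b_1(\xi,a)+\tfrac12D^2v(y):\sigma_1\sigma_1^T(\xi,a)\\
&+\int_\mU\big[v(y+f_1(\xi,a,u))-v(y)-Dv(y)f_1(\xi,a,u)\big]\nu_1(\dif u),
\end{align*}
and put $Lv(\xi,a)=L_{\xi,a}v(x)$. Suppose that $|D^jv(y)|\leq K(R+|y|)$ for $j\leq2$ and all $y$, where $R\geq1$. Treating $|w|\leq1$ and $|w|>1$ separately, we get $|Dv(y+w)-Dv(y)|\leq CK(R+|y|)|w|$. The Cauchy-Schwarz inequality in $L^2(\nu_1)$ then yields
\begin{equation}\label{symb}
\begin{aligned}
|L_{\xi,a}v(y)|&\leq CK(R+|y|),\\
|L_{\xi,a}v(y)-L_{\xi',a}v(y)|&\leq CK(R+|y|)|\xi-\xi'|.
\end{aligned}
\end{equation}
For $v\in C_b^2$, the same bounds hold with $\|v\|_{C^2}$ in place of $K(R+|y|)$.

\subsection{The fast equation}

Extend the fast noises to negative times. Let $\hat Z^{\xi}_{r,s}$, $s\geq r$, solve the fast equation with constant input $x$ and value $z$ at time $r$. Set
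\[
T_{r,s}F(x,z)=\mE_\omega F(x,\hat Z^{x,z}_{r,s}).
\]
If $F$ also depends on $a$, that argument is set equal to $\Xi_{s/\e}$. Functions of $x$ alone are left unchanged by $T_{r,s}$.

Take $\e=1$ for a moment. By \eqref{stab} and \eqref{mom}, $\hat Z^{x,0}_{r,0}$ converges in $\|\cdot\|_\omega$, as $r\to-\infty$, to a variable $\zeta^x$ with
\begin{equation}\label{zeta}
\|\zeta^x\|_\omega\leq C(1+|x|),\qquad\|\zeta^x-\zeta^{x'}\|_\omega\leq C|x-x'|.
\end{equation}
Let $\mu^x_\omega$ be its law for fixed $\omega$. For general $\e$, define
\begin{gather*}
F^*(x,\omega)=\int F(x,z,\Xi_0(\omega))\mu^x_\omega(\dif z),\\
F^*_s(x)=F^*(x,\vartheta_{s/\e}\omega),\qquad\bar F(x)=\int F^*(x,\omega)\mM(\dif\omega).
\end{gather*}
By \eqref{zeta}, $\|\bar F\|_\theta\leq C\|F\|_\theta$. If $F$ is bounded and continuous in $\xi$, then $F^*$ is continuous in $x$, and time scaling gives $T_{r,s}F(x,z)\to F^*_s(x)$ as $r\to-\infty$.

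The next condition is needed for rates. For convergence it will be removed by localization.

\begin{assumption}\label{a3}
The function $\alpha$ in Assumption \ref{a2} is constant.
\end{assumption}

\begin{lemma}\label{grad}
Under Assumption \ref{a3}, let $F$ be continuous in $\xi$ with $\|F\|_0\leq1$. The Lipschitz constant of $T_{s-\delta,s}F$ in $z$ is at most $C\sqrt{\e/\delta}$. For $\delta\geq\e$ it is at most $Ce^{-c\delta/\e}$. For all $\delta>0$,
\begin{equation}\label{forget}
|T_{s-\delta,s}F(\xi)-F_s^*(x)|\leq Ce^{-c\delta/\e}(1+|\xi|).
\end{equation}
\end{lemma}

\begin{proof}
We use coupling by change of measure, as in Wang \cite{wang}. Work in fast time, on an interval of length $S=\delta/\e$. Let $Z$ solve the frozen equation from $z$. Let $Z'$ solve it from $z'$ with the additional drift $A_\tau=(Z_\tau-Z'_\tau)/(S-\tau)$.

The additional drift cancels in the equation for $A$. Hence the It\^o formula and Assumption \ref{a2} give $\|A_\tau\|_\omega\leq|z-z'|/S$, and so $Z'_\tau\to Z_S$ in $L^2$ as $\tau\uparrow S$. By the Girsanov theorem and localization, the relative entropy of the law of $Z'$ with respect to the frozen solution from $z'$ is at most
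\[
\frac1{2\alpha}\int_0^S\|A_\tau\|_\omega^2\dif\tau\leq\frac{|z-z'|^2}{2\alpha S}.
\]
Pinsker's inequality proves the first assertion.

The second follows by using the first on $[s-\e,s]$ and \eqref{stab} on $[s-\delta,s-\e]$. For $\delta\geq\e$, \eqref{forget} follows from the second assertion, \eqref{mom} and
\[
F_s^*(x)=\lim_{r\to-\infty}\mE_\omega (T_{s-\delta,s}F)(x,\hat Z^{x,0}_{r,s-\delta}).
\]
For $\delta<\e$ it follows from boundedness.
\end{proof}

\subsection{The average equation}

Let $(\Omega',\mP')$ carry a jointly measurable copy of $(\zeta^x,\Xi_0)$. Put
\[
\bar\sigma_1=\big(\overline{\sigma_1\sigma_1^T}\big)^{1/2},\qquad f_0(x,u,\omega')=f_1(x,\zeta^x(\omega'),\Xi_0(\omega'),u).
\]
Let $\tilde N_0$ be an independent compensated Poisson measure with characteristic measure $\nu_0=\nu_1\otimes\mP'$. The average equation is
\begin{equation}\label{aveq}
\dif X^0_t=\bar b_1(X^0_t)\dif t+\bar\sigma_1(X^0_t)\dif V_t+\int f_0(X^0_{t-},u,\omega')\tilde N_0(\dif t,\dif u,\dif\omega'),
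\end{equation}
with $X^0_0=x_0$. By \eqref{zeta}, its coefficients satisfy Assumption \ref{a1}. It is therefore itself a slow equation of the form \eqref{sys}, with no dependence on $(z,a)$. Its generator is $\bar\cL v=\overline{Lv}$.

\begin{lemma}\label{semi}
There are Markov semigroups $P^N_t$, with generators $\cL^N$, that preserve $C_b^\infty$ and have the following properties. The constants do not depend on $N$, and $0<t\leq T$.

{\rm(i)} $|(\bar\cL-\cL^N)v(x)|\leq\varsigma_N(x)\|v\|_{C^2}$, where $\varsigma_N\to0$ pointwise and boundedly.

{\rm(ii)} For $\psi\in C_b^\infty$ and $\theta\in(0,1)$,
\[
\|P^N_t\psi\|_\theta\leq C\|\psi\|_\theta,\qquad\|P^N_t\psi\|_{C^{2+\theta/2}}\leq Ct^{-1+\theta/4}\|\psi\|_\theta.
\]

{\rm(iii)} For $\|\psi\|_0\leq1$ and $\eta\in(0,1]$,
\[
\|P^N_tH_\eta\psi\|_{C^2}\leq Ck_\eta(t),\qquad k_\eta(t):=(t+\eta)^{-1}+t^{-1/2}\log(2/\eta).
\]
\end{lemma}

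\begin{proof}
Replace $f_0$ by $f_0\,(1-(N|f_0|)^{-1})_+$. This operation is a contraction, and it leaves a jump rate of at most $CN^2$. Freeze the coefficients at $x$, and mollify the resulting translation invariant operator in the parameter $x$ at scale $1/N$. Call the result $L^N_x$, and put $\cL^Nv(x)=L^N_xv(x)$.

The operator $\cL^N$ is the sum of a uniformly elliptic operator with $C_b^\infty$ coefficients and a jump generator that is bounded on every $C^k_b$. So it generates a Markov semigroup that preserves $C_b^\infty$ and solves the Kolmogorov equation classically. As in \eqref{symb}, assertion (i) holds with
\[
\varsigma_N(x)=C/N+C\big\||f_0(x,\cdot)|\wedge N^{-1}\big\|_{L^2(\nu_0)},
\]
and $\|L^N_xv-L^N_{y}v\|_0\leq C|x-y|\|v\|_{C^2}$.

For (ii) and (iii) it suffices to treat real functions. Fix $x$, and let $Q_t$ be the semigroup of $L_x^N$. Then $Q_tf(y)=\mE H_tf(y+U_t)$ for a L\'evy process $U$ with $\mE|U_t|^2\leq Ct$. The function $v_t=P^N_t\psi$ satisfies
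\[
v_t=Q_t\psi+\int_0^tQ_{t-s}w_s\,\dif s,\qquad w_s(y)=(L^N_y-L^N_x)v_s(y),
\]
and $|w_s(y)|\leq C|y-x|\|v_s\|_{C^2}$. Differentiate the Gaussian kernel and evaluate at the point $x$. Since $x$ is arbitrary, we obtain, for $k=1,2,3$ and $\tau\in(0,1]$,
\begin{equation}\label{levi}
\|D^kH_\tau v_t\|_0\leq\|D^kH_{t+\tau}\psi\|_0+C\int_0^t(t-s+\tau)^{(1-k)/2}\|v_s\|_{C^2}\dif s.
\end{equation}
Take $k=1,2$ and let $\tau\to0$. The singular Gronwall inequality \cite[Lemma 7.1.1]{hen} gives
\[
\|v_t\|_{C^2}\leq CA(t)+C\int_0^t(t-s)^{-1/2}A(s)\dif s,\qquad A(t)=\|\psi\|_0+\|H_t\psi\|_{C^2}.
\]
With $H_\eta\psi$ in place of $\psi$ we have $A(t)\leq C(t+\eta)^{-1}$, which proves (iii).

If $\|\psi\|_\theta\leq1$, we get $\|v_t\|_{C^2}\leq Ct^{-1+\theta/2}$. Inserting this into \eqref{levi} gives
\[
\|DH_\tau v_t\|_0\leq C\tau^{(\theta-1)/2},\qquad\|D^3H_\tau v_t\|_0\leq C\tau^{(\theta/2-1)/2}t^{-1+\theta/4}.
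\]
Now \eqref{heat} proves (ii).
\end{proof}

\subsection{Averaging in a fixed environment}

In this subsection $\omega$ is fixed, and all functions may depend on it. A \emph{weight} is an adapted process $\Theta$ of bounded linear maps from $\mK$ into another separable Hilbert space such that, pathwise,
\[
\|\Theta_s\|\leq C,\qquad\|\Theta_s-\Theta_r\|\leq C|s-r|^{1/2}.
\]
The weight will later be the likelihood of the observation.

\begin{lemma}\label{smooth}
Let $s\in(0,T]$, let $\Theta$ be a weight, and let $\Psi(y,\xi)$ be continuous with at most linear growth. Suppose that $K,K'$ are nonincreasing functions such that, for $\eta\in(0,T]$,
\begin{align*}
|H_\eta\Psi(y,\xi)|&\leq K(\eta)(1+|y|+|\xi|),\\
|H_\eta\Psi(y,\xi)-H_\eta\Psi(y,\xi')|&\leq\big(K(\eta)|x-x'|+K'(\eta)|z-z'|\big)(1+|y|+|\xi|+|\xi'|).
\end{align*}
Then
\[
|\mE_\omega\Theta_s\Psi(X_s,\xi_s)|\leq CK(s)+C\int_0^s\big(K(\eta)+\chi(\eta)K'(\eta)\big)\frac{\dif\eta}{\sqrt\eta}.
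\]
\end{lemma}

\begin{proof}
Let $\xi^{[\eta]}$ solve the system with the term $\sqrt\kappa\,\dif V'$ of \eqref{split} removed on $[s-\eta,s]$. Its second moments are bounded uniformly in $\eta$. Put
\[
I(\eta)=\mE_\omega\Theta_{s-\eta}H_\eta\Psi(X_s^{[\eta]},\xi_s^{[\eta]}).
\]
For $\eta\leq s/2$, let $U=\sqrt\kappa(V'_{s-\eta}-V'_{s-2\eta})$. This variable is independent of $(\Theta_{s-2\eta},\xi^{[2\eta]})$. Therefore
\[
I(2\eta)=\mE_\omega\Theta_{s-2\eta}H_\eta\Psi(X_s^{[2\eta]}+U,\xi_s^{[2\eta]}).
\]
The two systems agree up to time $s-2\eta$. On $[s-2\eta,s]$, \eqref{stab} and the Gronwall inequality give
\[
\|X_\tau^{[\eta]}-X_\tau^{[2\eta]}\|_\omega\leq C\sqrt\eta,\qquad\|Z_\tau^{[\eta]}-Z_\tau^{[2\eta]}\|_\omega\leq C\chi(\eta)\sqrt\eta.
\]
Inserting these bounds into the slow equation yields $\|X_s^{[\eta]}-X_s^{[2\eta]}-U\|_\omega\leq C\eta$.

Since $H_\eta=H_{\eta/2}H_{\eta/2}$, we have $|D_yH_\eta\Psi|\leq C\eta^{-1/2}K(\eta/2)(1+|y|+|\xi|)$. The Cauchy-Schwarz inequality now gives
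\[
|I(\eta)-I(2\eta)|\leq C\sqrt\eta\,\big(K(\eta/2)+\chi(\eta)K'(\eta)\big).
\]
Moreover $|I(s)|\leq CK(s)$. By continuity and uniform integrability, $I(\eta)\to\mE_\omega\Theta_s\Psi(X_s,\xi_s)$ as $\eta\to0$. Summing over $\eta=2^{-j}s$, $j\geq1$, proves the lemma.
\end{proof}

We shall use Lemma \ref{smooth} together with the elementary bounds
\begin{equation}\label{elem}
\int_0^\infty\frac{\dif\eta}{(\tau+\eta)^{1-\theta/2}\sqrt\eta}\leq C\tau^{(\theta-1)/2},\qquad\int_0^\infty\frac{\chi(\eta)\dif\eta}{(\tau+\eta)\sqrt\eta}\leq\frac{C\chi(\tau)}{\sqrt\tau},
\end{equation}
where $0\leq\theta<1$. The second holds because $\chi(\eta)\leq\chi(\tau)\max(1,\eta/\tau)^{1/4}$.

\begin{lemma}\label{freeze}
Let $\Theta$ be a weight and $s\in(0,T]$. Let $F(x,z)$ be continuous and $\ell$-Lipschitz in $z$, with $|F(\xi)|\leq A(1+|\xi|)$.

{\rm(i)} For $0<\delta\leq T$,
\[
|\mE_\omega\Theta_s(H_\delta F-F)(\xi_s)|\leq C\sqrt\delta\,(A+\ell\chi(\delta))+CA\log(1+\delta/s).
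\]

{\rm(ii)} For $0<\delta\leq s/2$ and $r=s-\delta$,
\[
|\mE_\omega[\Theta_sF(\xi_s)-\Theta_rT_{r,s}F(\xi_r)]|\leq C(\sqrt\delta+\delta/s)(A+\ell\chi(\delta)).
\]

{\rm(iii)} For the same $\delta,r$, for $\theta\in(0,1)$ and for a function $G$ of $x$ alone,
\[
|\mE_\omega\Theta_r(G(X_s)-G(X_r))|\leq C(\delta^{(1+\theta)/2}+\delta/s)\|G\|_\theta.
\]

Parts {\rm(i)} and {\rm(ii)} also hold for bounded Borel functions $F$ of $x$ alone, with $A=\|F\|_0$ and $\ell=0$.
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{smooth} to $\Psi(y,\xi)=\partial_\tau H_\tau F(y,z)$, with $K(\eta)=CA/(\tau+\eta)$ and $K'(\eta)=C\ell/(\tau+\eta)$. By \eqref{elem}, the resulting bound is $CA/(\tau+s)+C(A+\ell\chi(\tau))/\sqrt\tau$. Integrate it over $\tau\in(0,\delta)$.

(ii) We make five replacements, each with an error of the asserted order.

First, by (i), we replace $F$ by $v=H_\delta F$.

Secondly, let $\hat Z_\tau=\hat Z^{\xi_r}_{r,\tau}$. Let $\hat X$ start from $X_r$ at time $r$ and follow the slow equation with its coefficients evaluated at $(X_r,\hat Z_\tau)$. By \eqref{stab}, $\|Z_\tau-\hat Z_\tau\|_\omega\leq C\chi(\delta)\sqrt\delta$ on $[r,s]$, and hence $\|X_s-\hat X_s\|_\omega\leq C\delta$. Since $|D_xv|\leq CA\delta^{-1/2}(1+|\xi|)$, we may replace $\Theta_sv(X_s,Z_s)$ by $\Theta_rv(\hat X_s,\hat Z_s)$.

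Thirdly, we replace $\hat X_s$ by $X_r$. Given the past at time $r$, the process $\hat Z$ is independent of the slow noises. Condition on $\hat Z$ and apply the It\^o formula. The error is then $\mE_\omega\Theta_r\Psi(X_r,\xi_r)$, where
\[
\Psi(y,\xi)=\int_r^s\mE_\omega\Big[L_{(x,\hat Z^\xi_{r,\tau}),\Xi_{\tau/\e}}\big(v(\cdot,\hat Z^\xi_{r,s})\big)(y)\Big]\dif\tau.
\]
The operator $H_\eta$ commutes with each $L_{\xi,a}$. The $y$-derivatives of $H_\eta v(y,z)$ of order at most two are bounded by $CA(1+|y|+|z|)/(\delta+\eta)$. They are Lipschitz in $z$ with constant $C\ell/(\delta+\eta)$. Also, by \eqref{stab},
\[
\|\hat Z^\xi_{r,\tau}-\hat Z^{\xi'}_{r,\tau}\|_\omega\leq|z-z'|+C\chi(\delta)|x-x'|.
\]
By \eqref{symb}, \eqref{mom} and the Cauchy-Schwarz inequality, $\Psi$ therefore satisfies the hypotheses of Lemma \ref{smooth} with
\[
K(\eta)=\frac{C\delta(A+\ell\chi(\delta))}{\delta+\eta},\qquad K'(\eta)=\frac{C\delta(A+\ell)}{\delta+\eta}.
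\]
That lemma at time $r\geq s/2$, together with \eqref{elem}, gives the required bound.

Fourthly, the remaining function of $\xi_r=(x,z)$ is
\[
\int p_\delta(x-y)\,\mE_\omega F(y,\hat Z^{x,z}_{r,s})\dif y.
\]
Replacing $\hat Z^{x,z}_{r,s}$ by $\hat Z^{y,z}_{r,s}$ changes it by at most $C\ell\chi(\delta)\sqrt\delta$, and turns it into $H_\delta T_{r,s}F(x,z)$.

Finally, $T_{r,s}F$ is continuous and satisfies the hypotheses on $F$ with constants $CA$ and $\ell$. So (i) at time $r$ removes $H_\delta$.

(iii) Let $\|G\|_\theta\leq1$, and repeat the argument with the weight $\Theta_{\cdot\wedge r}$. By \eqref{heat}, in the proof of (i) we can take $K(\eta)=C(\tau+\eta)^{\theta/2-1}$ and $K'=0$. The second replacement costs $C\delta\|DH_\delta G\|_0\leq C\delta^{(1+\theta)/2}$. In the third we can take $K=K'=C\delta(\delta+\eta)^{\theta/2-1}$. The fourth has no error. Now \eqref{elem} proves (iii).

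The last assertion follows by approximating $F$, in $L^1$ of the finite measures involved, by continuous functions with the same bound.
\end{proof}

We can now prove the main result of the section. It requires no mixing of the environment and no continuity of $F$.

\begin{theorem}\label{quenched}
Under Assumptions \ref{a1}--\ref{a3}, for every weight $\Theta$, every bounded Borel $F(\xi,a)$ and every $s\in(0,T]$,
\[
\big|\mE_\omega\Theta_s\big(F(\xi_s,\Xi_{s/\e})-F_s^*(X_s)\big)\big|\leq C\big(\sqrt\e+\min(1,\e/s)\big)\|F\|_0.
\]
\end{theorem}

\begin{proof}
We may assume $\|F\|_0\leq1$ and $s\geq4\e$. By approximation, we may also assume that $F$ is continuous in $\xi$. Set
\[
F_\delta=T_{s-\delta,s}F-F_s^*,\qquad I(\delta)=\mE_\omega\Theta_{s-\delta}F_\delta(\xi_{s-\delta}).
\]
We must estimate $I(0)$, which equals $\lim_{\delta\to0}I(\delta)$ by \eqref{stab} and continuity. Note that $F_{\delta+\delta'}=T_{s-\delta-\delta',s-\delta}F_\delta$.

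For $\delta=2^{-j}\e$ with $j\geq1$, Lemma \ref{grad} allows $A=2$ and $\ell=C\sqrt{\e/\delta}$ in Lemma \ref{freeze}(ii). Thus
\[
|I(\delta)-I(2\delta)|\leq C(\sqrt\delta+\delta/s)(\e/\delta)^{1/4}.
\]
For $\delta=j\e$ with $1\leq j<j_0:=\lfloor s/(2\e)\rfloor$, Lemma \ref{grad} allows $A=\ell=Ce^{-cj}$. Thus
\[
|I(j\e)-I((j+1)\e)|\leq Ce^{-cj}(\sqrt\e+\e/s).
\]
Both series sum to at most $C(\sqrt\e+\e/s)$. Finally, $|I(j_0\e)|\leq Ce^{-cj_0}\leq C\e/s$ by \eqref{forget}.
\end{proof}

\section{Nonlinear filtering problems}\label{fil}

Put $\mH=\mR^d\times L^2(\nu_3)$ and $g_t(\xi,a)=\big(h(t,\xi,a),\lambda(t,\xi,a,\cdot)-1\big)$.

\begin{assumption}\label{a4}
The functions $h,\lambda$ are Borel, $\lambda>0$, and $g$ is bounded in $\mH$.
\end{assumption}

Let $\mQ$ be the law of a pair $(\bar B,N)$, where $\bar B$ is a Brownian motion and $N$ is an independent Poisson measure with characteristic measure $\nu_3$. Write $M=(\bar B,N-\nu_3\dif t)$. On the product of this space with the signal space, let $\Lambda^\e,\Lambda^0$ be the strictly positive martingales defined by
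\[
\Lambda^\e_t=1+\int_0^t\Lambda^\e_{s-}g_s(\xi^\e_{s-},\Xi_{s/\e})\dif M_s,\qquad\Lambda^0_t=1+\int_0^t\Lambda^0_{s-}\bar g_s(X^0_{s-})\dif M_s.
\]
By the Girsanov theorem, the density $\Lambda^\e_T$ produces the model \eqref{sys}--\eqref{obs}, with $\bar B=B+\int h\,\dif s$ and $N=N_\lambda$. The observation is a fixed functional of $M$. We denote its filtration by $\mathscr F^Y_t$.

For a fixed path of the signal and the environment, the squared $L^2(\mQ)$ norm of $\Lambda^\e_t$ is $\exp\int_0^t|g_s|^2\dif s$. Hence, pathwise,
\begin{equation}\label{lam}
\|\Lambda^\e_t\|\leq C,\qquad\|\Lambda^\e_t-\Lambda^\e_s\|\leq C|t-s|^{1/2},
\end{equation}
and likewise for $\Lambda^0$. From now on $\|\cdot\|$ denotes the norm of $L^2(\mQ;\mK)$. By \eqref{lam}, multiplication by $\Lambda^\e_t$ is a weight from $\mK$ to $L^2(\mQ;\mK)$. The scalar product with $\Lambda^\e_t$ is a weight from $L^2(\mQ)$ to $\mR$.

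In expressions that contain $\Lambda$, the symbol $\mE$ integrates the signal and the environment only, with $M$ fixed. Define
\[
\rho^\e_t(\psi)=\mE[\Lambda^\e_t\psi(X^\e_t)],\qquad\rho^0_t(\psi)=\mE[\Lambda^0_t\psi(X^0_t)],\qquad e_t=\rho^\e_t-\rho^0_t.
\]
The Kallianpur-Striebel formula and the definition of the homogenized filter read
\[
\pi^\e_t(\psi)=\frac{\mE^\mQ[\rho^\e_t(\psi)|\mathscr F^Y_t]}{\mE^\mQ[\rho^\e_t(1)|\mathscr F^Y_t]},\qquad\pi^0_t(\psi):=\frac{\mE^\mQ[\rho^0_t(\psi)|\mathscr F^Y_t]}{\mE^\mQ[\rho^0_t(1)|\mathscr F^Y_t]}.
\]
The first denominator is the density of the true law of the observation up to time $t$. So, under the true law, Jensen's inequality gives
\begin{equation}\label{norm}
\begin{aligned}
\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|&\leq\|e_t(\psi)\|+\|\psi\|_0\|e_t(1)\|,\\
\mE\|\pi^\e_t-\pi^0_t\|_\var&\leq2\,\mE^\mQ\|e_t\|_\var.
\end{aligned}
\end{equation}

\section{Convergence of nonlinear filterings}\label{con}

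The error will be controlled by the quantity
\[
\mathcal D_s(F)=\mE\big[\Lambda^\e_s\big(F(\xi_s,\Xi_{s/\e})-\bar F(X_s)\big)\big]\in L^2(\mQ;\mK).
\]
Besides $\Delta_\e$, we use
\[
\Delta'_\e=\sqrt\e+\int_0^1\beta(s/\e)\frac{\dif s}{\sqrt s}.
\]
Monotonicity of $\beta$ and the Cauchy-Schwarz inequality give
\[
\Delta_\e\leq C\Delta'_\e\leq C\Delta_\e\sqrt{\log(2/\e)}.
\]
Put $q(\delta)=\beta(\delta/(2\e))+e^{-c\delta/(2\e)}$ and $R_\e(s)=s^{-1}\int_0^sq(\delta)\dif\delta$. Then $\|q\|_{L^2(0,T)}\leq C\Delta_\e$. The Cauchy-Schwarz and Hardy inequalities give
\begin{equation}\label{hardy}
R_\e(s)\leq C\Delta_\e s^{-1/2},\qquad\|R_\e\|_{L^2(0,T)}\leq C\Delta_\e.
\end{equation}
We begin with two lemmas that average the environment.

\begin{lemma}\label{mix}
Under Assumptions \ref{a1}--\ref{a4}, for $s\in(0,T]$, $\theta\in(0,1)$ and Borel $F$,
\[
\|\mathcal D_s(F)\|\leq C(\Delta_\e+R_\e(s))\|F\|_\theta,\qquad\|\mathcal D_s(F)\|\leq C(\Delta'_\e+R_\e(s))\|F\|_0.
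\]
\end{lemma}

\begin{proof}
We treat both bounds together by allowing $\theta=0$. Let $\|F\|_\theta\leq1$. When $\theta=0$ we may assume, by approximation, that $F$ is continuous in $\xi$. Set
\[
G=F^*_s-\bar F,\qquad J(\delta)=\mE[\Lambda^\e_{s-\delta}G(X_{s-\delta})].
\]
Since $\min(1,\e/s)\leq CR_\e(s)$, Theorem \ref{quenched} reduces the claim to a bound on $J(0)=\lim_{\delta\to0}J(\delta)$.

Let $G_\delta(x)=\mE[G(x)|\mathscr G_{(s-\delta)/\e}]$. A regular conditional probability gives a version that is continuous in $x$. The random function $A(x)=T_{s-\delta/2,s}F(x,0)$ depends only on the environment after time $(s-\delta/2)/\e$. It satisfies $\|A\|_\theta\leq C$ by \eqref{stab}. Write
\[
G_\delta=G'_\delta+G''_\delta,\qquad G'_\delta=\mE[A|\mathscr G_{(s-\delta)/\e}]-\mE A.
\]
Apply \eqref{beta} to the values and increments of $A$ at rational points, and apply \eqref{forget} to $F_s^*-A$. This gives
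\begin{equation}\label{gd}
\mE\|G'_\delta\|_\theta\leq C\beta(\delta/(2\e)),\qquad|G''_\delta(x)|\leq Ce^{-c\delta/(2\e)}(1+|x|).
\end{equation}

Up to time $s-\delta$, the signal and its likelihood depend on the environment only through $\mathscr G_{(s-\delta)/\e}$. So $G$ may be replaced by $G_\delta$ in both $J(\delta)$ and $J(2\delta)$. In particular, $\|J(s/2)\|\leq Cq(s/2)\leq CR_\e(s)$. For $\delta=2^{-j}s$ with $j\geq2$, we have $J(\delta)-J(2\delta)=J_1(\delta)+J_2(\delta)$, where
\begin{align*}
J_1(\delta)&=\mE\big[(\Lambda^\e_{s-\delta}-\Lambda^\e_{s-2\delta})G_\delta(X_{s-\delta})\big],\\
J_2(\delta)&=\mE\big[\Lambda^\e_{s-2\delta}\big(G_\delta(X_{s-\delta})-G_\delta(X_{s-2\delta})\big)\big].
\end{align*}

The terms $J_1(\delta)$ are $\mQ$-martingale increments over disjoint intervals, so they are orthogonal. By \eqref{lam} and \eqref{gd},
\[
\Big\|\sum_\delta J_1(\delta)\Big\|^2\leq C\sum_\delta\delta\,q(\delta)^2\leq C\Delta_\e^2.
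\]
To estimate $J_2$, fix the environment. Use Lemma \ref{freeze}(iii) for $G'_\delta$ when $\theta>0$. Use Lemma \ref{freeze}(ii), with $\ell=0$ and the weight stopped at $s-2\delta$, for $G''_\delta$, and also for $G'_\delta$ when $\theta=0$. Taking expectations and using \eqref{gd}, we get
\[
\|J_2(\delta)\|\leq C\delta^{(1+\theta)/2}\beta(\delta/(2\e))+C\sqrt\delta\,e^{-c\delta/(2\e)}+C\delta q(\delta)/s.
\]
The last two terms sum to at most $C\sqrt\e+CR_\e(s)$. For $\theta>0$ the first term sums to at most
\[
C\Big(\sum_\delta\delta^\theta\Big)^{1/2}\Big(\sum_\delta\delta\,q(\delta)^2\Big)^{1/2}\leq C\Delta_\e.
\]
For $\theta=0$ it sums to at most $C\Delta'_\e$.
\end{proof}

Let $\mathscr C_s$ consist of the functions $Lv$ with $\|v\|_{C^2}\leq1$, and the functions $v\otimes g_s$ with $v$ continuous and $\|v\|_0\leq1$. In both cases $v$ maps $\mR^n$ to $\ell^2$. Put
\[
d_\e(s)=\sup_{F\in\mathscr C_s}\|\mathcal D_s(F)\|.
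\]
This function is bounded uniformly in $\e$. It is measurable, because countably many $v$ suffice in the supremum.

\begin{lemma}\label{weak}
Under Assumptions \ref{a1}--\ref{a4}, if the flow is weakly mixing, then $\|d_\e\|_{L^2(0,T)}\to0$ as $\e\to0$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We freeze the slow variables on a grid. Fix $\delta\in(0,1/4]$ and let $\e\leq\delta$. Consider an interval $I=[r,r+\delta]\cap[0,T]$, where $r\in\delta\mathbb N$ and $r\geq\sqrt\delta$. For $s\in I$ and $F\in\mathscr C_s$, Theorem \ref{quenched} and Lemma \ref{freeze}(ii),(i) give
\[
\big\|\mathcal D_s(F)-\mE[\Lambda^\e_rH_\delta(F_s^*-\bar F)(X_r)]\big\|\leq C\sqrt\delta.
\]
Put $\Gamma_y=\Lambda^\e_r\,p_\delta(X_r-y)$. Since $\mE|X_r|^2\leq C$,
\[
d_\e(s)\leq C\sqrt\delta+\int_{|y|\leq1/\delta}d_\e(s,y)\dif y,\qquad d_\e(s,y):=\sup_{F\in\mathscr C_s}\big\|\mE[\Gamma_y(F_s^*-\bar F)(y)]\big\|.
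\]
For fixed $\delta$, both $\|\Gamma_y\|$ and $d_\e(s,y)$ are uniformly bounded. The intervals $I$ cover $[2\sqrt\delta,T]$, and $\delta$ is arbitrary. By Minkowski's inequality and dominated convergence, it suffices to prove that $d_\e(\cdot,y)\to0$ in $L^2(I)$ for fixed $\delta,I,y$.

{\bf Step 2.} We reduce to finitely many functions of the environment. Given $\eta>0$, we claim that there are real functions $k_1,\dots,k_l\in L^2(\mM)$, a constant $C_\eta$, and a function $\varsigma$ with $\|\varsigma\|_{L^2(0,T)}\leq\eta$, such that every $F\in\mathscr C_s$ satisfies
\begin{equation}\label{rank}
\Big\|F^*(y,\cdot)-\sum_ik_ic_i\Big\|_{L^2(\mM)}\leq\varsigma(s)
\end{equation}
for some vectors $c_i$ with $|c_i|\leq C_\eta$.

For $F=v\otimes g_s$ we have $F^*(y,\cdot)=v(y)\otimes g_s^*(y,\cdot)$. Truncate the expansion of $g_s^*(y,\cdot)$ in an orthonormal basis of $L^2(\mM)$, and use dominated convergence in $s$.

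For $F=Lv$, the drift and diffusion terms already have the required form. The jump term is $\int j_v(w)\Pi_\omega(\dif w)$, where
\[
j_v(w)=\frac{v(y+w)-v(y)-Dv(y)w}{|w|^2}.
\]
Here $\Pi_\omega$ is a measure on $\mR^n\setminus\{0\}$ that does not depend on $v$ and has uniformly bounded mass. Its mass outside a sufficiently large compact annulus is small in $L^2(\mM)$. The functions $j_v$ are uniformly bounded, and they are uniformly Lipschitz on that annulus. A finite partition of the annulus into small sets $A_i$ gives \eqref{rank}, with $k_i(\omega)=\Pi_\omega(A_i)$.

Subtracting means gives \eqref{rank} for $F^*-\bar F$, with centered $k_i$.

{\bf Step 3.} We use two independent copies of the signal and the environment, marking the second by a prime. For centered $k\in L^2(\mM)$,
\[
\int_I\big\|\mE[\Gamma_y\,k(\vartheta_{s/\e}\omega)]\big\|^2\dif s=\mE\mE'\Big[\langle\Gamma_y,\Gamma'_y\rangle_{L^2(\mQ)}\int_Ik(\vartheta_{s/\e}\omega)k(\vartheta_{s/\e}\omega')\dif s\Big].
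\]
The scalar product is uniformly bounded. Since the product flow is ergodic, the inner integral tends to zero in $L^2(\mM\otimes\mM)$ by the mean ergodic theorem. Together with \eqref{rank} and stationarity, this gives $\limsup_{\e\to0}\|d_\e(\cdot,y)\|_{L^2(I)}\leq C_\delta\eta$. Let $\eta\to0$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold.

{\rm(i)} If the flow is weakly mixing, then for every $t_0\in(0,T]$,
\[
\lim_{\e\to0}\ \sup_{t_0\leq t\leq T}\mE\|\pi^\e_t-\pi^0_t\|_\var=0.
\]

{\rm(ii)} If Assumption \ref{a3} holds and $\sup_t\|g_t\|_\theta<\infty$ for some $\theta\in(0,1)$, then for $t\in(0,T]$,
\[
\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|\leq\frac C{\sqrt t}\Big(\e+\int_0^1\beta(s/\e)^2\dif s\Big)^{1/2}\|\psi\|_\theta.
\]

{\rm(iii)} If Assumption \ref{a3} holds, then for every bounded Borel $\psi$ and $t\in(0,T]$,
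\[
\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|\leq\frac C{\sqrt t}\,\Delta'_\e\log(2/\e)\,\|\psi\|_0.
\]
\end{theorem}

\begin{proof}
We impose Assumption \ref{a3} until Step 5. For $\theta\in[0,1)$, set
\[
\cE_\theta(t)=\sup\{\|e_t(\psi)\|:\ \psi:\mR^n\to\ell^2,\ \|\psi\|_\theta\leq1\}.
\]
By approximation, countably many $\psi\in C_b^\infty$ suffice in this supremum. So $\cE_\theta$ is measurable, and it is bounded by \eqref{lam}.

{\bf Step 1.} We derive an equation for the error. Let $\psi\in C_b^\infty$ and $v_s=P^N_{t-s}\psi$. Apply the It\^o formula to $\Lambda^\e_sv_s(X^\e_s)$ and to $\Lambda^0_sv_s(X^0_s)$ under the product measure. Integrate over the signal and the environment, and subtract. We obtain
\begin{equation}\label{err}
\begin{aligned}
e_t(\psi)={}&\int_0^t\mathcal D_s(Lv_s)\dif s+\int_0^te_s\big((\bar\cL-\cL^N)v_s\big)\dif s\\
&+\int_0^t\big[\mathcal D_s(v_s\otimes g_s)+e_s(v_s\otimes\bar g_s)\big]\dif M_s,
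\end{aligned}
\end{equation}
with predictable versions in the last integral. By Lemma \ref{semi}, the second integral tends to zero as $N\to\infty$. The last is estimated by the It\^o isometry, with $\ell^2\otimes\mH$ identified with $\ell^2$.

We shall also use the following consequence of the Gronwall inequality. For bounded $\cE\geq0$ and for $A\geq0$,
\begin{equation}\label{gron}
\cE(t)\leq A(t)+C\|\cE\|_{L^2(0,t)}\ \text{ on }(0,T]\quad\Longrightarrow\quad\cE(t)\leq A(t)+C\|A\|_{L^2(0,T)}.
\end{equation}

{\bf Step 2.} We prove (ii). Let $\|\psi\|_\theta\leq1$. Translation invariance of $L_{\xi,a}$, \eqref{symb} and Lemma \ref{semi}(ii) give
\[
\|Lv_s\|_{\theta/2}\leq C\|v_s\|_{C^{2+\theta/2}}\leq C(t-s)^{-1+\theta/4}.
\]
Moreover $\|v_s\otimes g_s\|_\theta+\|v_s\otimes\bar g_s\|_\theta\leq C$. From \eqref{err}, Lemma \ref{mix} and \eqref{hardy}, we get
\[
\cE_\theta(t)\leq C\Delta_\e\int_0^ts^{-1/2}(t-s)^{-1+\theta/4}\dif s+C\Delta_\e+C\|\cE_\theta\|_{L^2(0,t)}.
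\]
The integral is a multiple of $t^{-1/2+\theta/4}$, which is square integrable. So \eqref{gron} yields
\begin{equation}\label{unn}
\cE_\theta(t)\leq C\Delta_\e t^{-1/2}.
\end{equation}
Now (ii) follows from \eqref{norm}.

{\bf Step 3.} We prove (iii). Let $\|\psi\|_0\leq1$ and $\eta\in(0,1]$. Estimate $e_t(\psi-H_\eta\psi)$ by Lemma \ref{freeze}(i), applied to both \eqref{sys} and \eqref{aveq}. Estimate $e_t(H_\eta\psi)$ by \eqref{err} and Lemma \ref{semi}(iii). It follows that $\cE_0$ satisfies the hypothesis of \eqref{gron} with $A=A_1+A_2$, where
\begin{align*}
A_1(t)&=C\sqrt\eta+C\log(1+\eta/t),\\
A_2(t)&=C\int_0^td_\e(s)k_\eta(t-s)\dif s+C\|d_\e\|_{L^2(0,T)}.
\end{align*}
We have $A_1(t)\leq C\sqrt{\eta/t}$ and $\|A_1\|_{L^2(0,T)}\leq C\sqrt\eta$. Therefore
\begin{equation}\label{borel}
\cE_0(t)\leq C\sqrt{\eta/t}+A_2(t)+C\|A_2\|_{L^2(0,T)}.
\end{equation}
Lemma \ref{mix} and \eqref{hardy} give $d_\e(s)\leq C\Delta'_\e s^{-1/2}$ and $\|d_\e\|_{L^2(0,T)}\leq C\Delta'_\e$. The first bound gives
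\[
A_2(t)\leq C\Delta'_\e t^{-1/2}\log(2/\eta).
\]
The second, with Young's convolution inequality, gives $\|A_2\|_{L^2(0,T)}\leq C\Delta'_\e\log(2/\eta)$. Taking $\eta=\e$ and using \eqref{norm} proves (iii).

{\bf Step 4.} We prove (i) under Assumption \ref{a3}. Fix $\eta$. The function $d_\e$ is uniformly bounded and tends to zero in $L^2$ by Lemma \ref{weak}. Since $k_\eta$ is integrable, $A_2\to0$ uniformly on $[0,T]$. Letting $\e\to0$ and then $\eta\to0$ in \eqref{borel}, we get
\begin{equation}\label{e0}
\lim_{\e\to0}\ \sup_{t_0\leq t\leq T}\cE_0(t)=0.
\end{equation}

To pass to total variation, let $\rho$ be $\rho_t^\e$ or $\rho_t^0$, and let $(B_i)$ be a finite Borel partition of $\mR^n$. Apply Lemma \ref{freeze}(i) with the scalar product weight to $F=\sum_i1_{B_i}c_i$, where the $c_i$ are unit vectors of $L^2(\mQ)$. Optimizing over the $c_i$ gives
\[
\sum_i\|(\rho-\rho*p_\eta)(B_i)\|\leq C\sqrt{\eta/t}.
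\]
Refining the partitions yields $\mE^\mQ\|\rho-\rho*p_\eta\|_\var\leq C\sqrt{\eta/t}$.

The density of $e_t*p_\eta$ is $e_t(\psi)$ for the $L^2(\mR^n)$-valued function $\psi(x)=p_\eta(\cdot-x)$. This function satisfies $\|\psi\|_0\leq C\eta^{-n/4}$. Use the Cauchy-Schwarz inequality on the ball of radius $R$, and the second moment bounds outside it. We obtain
\[
\mE^\mQ\|e_t\|_\var\leq C\big(\sqrt{\eta/t}+R^{-2}+R^{n/2}\eta^{-n/4}\cE_0(t)\big).
\]
By \eqref{e0}, $\mE^\mQ\|e_t\|_\var\to0$ uniformly on $[t_0,T]$.

{\bf Step 5.} We remove Assumption \ref{a3} from (i). In $b_2,\sigma_2,f_2$, replace $x$ by its projection onto the ball of radius $R$. The new system satisfies Assumptions \ref{a1}--\ref{a4}, and $\zeta^x$ is unchanged for $|x|\leq R$. Hence $X^\e$, $X^0$ and their likelihoods are unchanged until the respective process leaves the ball.

By Assumption \ref{a1}, each exit probability on $[0,T]$ is at most $CR^{-2}$, uniformly in $\e$. The likelihoods have $\mQ$-mean one, so $\mE^\mQ\|e_t\|_\var$ changes by at most $CR^{-2}$. Apply Step 4, let $R\to\infty$, and use \eqref{norm}.
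\end{proof}

\begin{remark}\label{compare}
Take $\mathbb S$ to be a point, so that the flow is weakly mixing and $\beta=0$. Assumptions 1--4 of \cite{qiao} then imply our Assumptions \ref{a1}, \ref{a2} and \ref{a4}. Indeed, $2c$ can be taken to be the constant $M$ of that paper. Also, the infimum over $z$ of the least singular value of $\sigma_2(x,z)$ is positive and Lipschitz in $x$.

Part (i) thus gives convergence in total variation without the tightness Assumption 5 of \cite{qiao}, and it allows $f_1$ and $\lambda$ to depend on $z$. Under Assumption \ref{a3}, the rate is $\sqrt\e\log(2/\e)$ for Borel data and $\sqrt\e$ for H\"older data.

One convention differs from \cite{qiao}. In \eqref{obs} we compensate by $\nu_3$ rather than by $\lambda\nu_3$, so that the observation is a functional of $M$. The other convention amounts to adding $\int_{\mU_3}f_3(1-\lambda)\dif\nu_3$ to $h$. This preserves Assumption \ref{a4} when $f_3(t,\cdot)$ is bounded in $L^2(\nu_3)$.
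\end{remark}

\section{An example}\label{exa}

One family of models shows both that weak mixing is needed and that the rate $\Delta_\e$ is optimal. Let $n=m=d=1$, $x_0=z_0=0$ and $\lambda=1$, and consider
\begin{equation}\label{ex}
X^\e_t=V_t,\quad\dif Z^\e_t=-\tfrac1\e Z^\e_t\dif t+\tfrac1{\sqrt\e}\dif W_t,\quad Y^\e_t=B_t+\int_0^t\cos(X^\e_s)\,k(\Xi_{s/\e})\dif s.
\end{equation}
Here $k$ is bounded and Borel, with $\mE k(\Xi_0)=0$. Assumptions \ref{a1}--\ref{a4} hold, and $g$ is smooth in $\xi$. The slow process does not depend on $\e$, so the whole error comes from the observation. Let $\psi=\cos^2$.

\begin{theorem}\label{lower}
{\rm(i)} Let $(\vartheta_t)$ be any flow that is not weakly mixing, and take $\Xi_t=\vartheta_t$. There is a function $k$ such that, in the model \eqref{ex}, for every $t\in(0,T]$,
\[
\liminf_{\e\to0}\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|>0.
\]

{\rm(ii)} Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and Lipschitz, with $\varphi(0)>0$ and $\varphi(\infty)=0$. There are an environment with $\beta\asymp\varphi$ and a function $k$ with the following property. For every $t\in(0,T]$ there are $c_t,C_t>0$ such that, in the model \eqref{ex},
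\[
c_t\Delta_\e\leq\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|\leq C_t\Delta_\e,\qquad0<\e\leq1.
\]
In particular, the error is $O(\sqrt\e)$ if and only if $\int_0^\infty\beta(\tau)^2\dif\tau<\infty$.
\end{theorem}

\begin{proof}
Fix $t$. Since $\bar g=0$, the measure $\pi^0_t=\rho_t^0$ is the law of $V_t$. Put $\psi_0=\psi-\mE\psi(V_t)$ and $U=\rho^\e_t(\psi_0)=e_t(\psi_0)$. Then
\[
\mE|\pi^\e_t(\psi)-\pi^0_t(\psi)|=\|U\|_{L^1(\mQ)}.
\]
Let $\varrho(\tau)=\mE[k(\Xi_0)k(\Xi_\tau)]$. Expand $\Lambda^\e_t$ in iterated integrals. The second chaos of $U$ has the kernel
\[
\varrho((s-r)/\e)\,\mE[\cos(V_r)\cos(V_s)\psi_0(V_t)],\qquad0<r<s<t.
\]
The last expectation is continuous in $(r,s)$. At $r=s=t$ it equals the variance of $\psi(V_t)$, which is positive. Hence there is $c_1\in(0,1)$, depending only on $t$, such that
\begin{equation}\label{l2}
\|U\|^2\geq c_1\int_0^{c_1}\varrho(\tau/\e)^2\dif\tau.
\end{equation}

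Let $U'$ be defined like $U$, with $\sqrt3k$ in place of $k$. Its $j$-th chaos is $3^{j/2}$ times that of $U$. By the H\"older inequality and Theorem \ref{nelson},
\begin{equation}\label{l1}
\|U\|_{L^1(\mQ)}\geq\frac{\|U\|^3}{\|U\|_{L^4(\mQ)}^2}\geq\frac{\|U\|^3}{\|U'\|^2}.
\end{equation}

(i) Choose a bounded centered $k$ for which the Ces\`aro limit of $\varrho^2$ is positive. By \eqref{l2}, $\liminf_{\e\to0}\|U\|>0$. By \eqref{lam}, $\|U'\|\leq C$. So \eqref{l1} proves (i).

(ii) We use the $M/G/\infty$ process, a classical model of long memory \cite{cox}. The measure $\varphi''$ on $(0,\infty)$ is finite, and $\varphi(\tau)=\int(l-\tau)_+\varphi''(\dif l)$. Take a Poisson family of intervals $[r,r+l)$ with intensity $\dif r\,\varphi''(\dif l)$. Let $\vartheta$ be the shift, and let $\Xi_t$ be the number of intervals that contain $t$.

The number of intervals that contain $[0,\tau]$ is Poisson with mean $\varphi(\tau)$. If they are deleted, the processes before time $0$ and after time $\tau$ become independent. The deletion changes the configuration with probability at most $\varphi(\tau)$. Comparing the joint law and the two marginal laws gives $\beta(\tau)\leq3\varphi(\tau)$.

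For $k=1_{\{0\}}-e^{-\varphi(0)}$ we have
\[
\beta(\tau)\geq\varrho(\tau)=e^{-2\varphi(0)}\big(e^{\varphi(\tau)}-1\big)\geq e^{-2\varphi(0)}\varphi(\tau).
\]
Thus $\beta\asymp\varrho\asymp\varphi$. Since $\varphi$ is nonincreasing and positive near zero, \eqref{l2} gives $\|U\|\geq c_t\Delta_\e$. The estimate \eqref{unn}, applied to the model with $\sqrt3k$, gives $\|U'\|\leq C_t\Delta_\e$. The lower bound now follows from \eqref{l1}, and the upper bound is Theorem \ref{main}(ii).

The last assertion holds because $\Delta_\e^2=\e\big(1+\int_0^{1/\e}\beta^2\dif\tau\big)$.
\end{proof}

\section{Conclusions}\label{end}

For elliptic slow-fast jump diffusions satisfying Assumptions \ref{a1}, \ref{a2} and \ref{a4}, weak mixing is exactly the property of the environment flow that makes the homogenized filter correct in the limit for all models. The convergence then holds in total variation. With uniformly elliptic fast noise and H\"older data, the optimal rate is $\Delta_\e$. The rate $\sqrt\e$ therefore survives long memory as long as the mixing coefficient is square integrable.

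Three questions are not settled here. We do not know whether the logarithmic losses in Theorem \ref{main}(iii) are necessary. We have not determined the optimal rate in total variation. Finally, the slowly mixing component $\Xi$ is autonomous, although $X^\e$ and $Z^\e$ are fully coupled. Allowing $X^\e$ to act on $\Xi$ would require a substitute for conditioning on the environment.

\end{document}
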